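\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{Conditional Polynomial Lower Bounds in the Realization Size for Approximating the Uniform Adaptive Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textsc{Adaptive Set Cover} problem, one of $k$ listed subsets of a universe, called realizations, is hidden and has to be identified and covered. Szyfelbein gave an $O(\log(k\cdot r))$-approximation, where $r$ is the largest size of a realization, and asked whether $O(\log r)$ is possible. For the worst-case and the weighted average-case cost, a short reduction from \textsc{Set Cover} excludes this unless $\mathrm{P}=\mathrm{NP}$. That reduction says nothing about the average-case cost under uniform weights, for which a ratio depending only on $r$ does exist: we give an $8r$-approximation.

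Our main result is that a polynomial dependence on $r$ is necessary in this setting, even with unit costs. For every $\varepsilon>0$, there is no polynomial-time $O(r^{1/3-\varepsilon})$-approximation unless \textsc{3SAT} with $N$ clauses can be solved in time $2^{O(N^{1-\delta})}$ for some $\delta>0$. Assuming instead $\mathrm{W[1]}\neq\mathrm{FPT}$, we exclude every computable ratio $r^{o(1)}$, even for algorithms that are fixed-parameter tractable in $r$. In our instances a good strategy learns from the elements that it does \emph{not} find. The exponent $1/3$ comes from an agreement argument for lists of local assignments.
\end{abstract}

\section{Introduction}

The \textsc{Adaptive Set Cover} problem of Szyfelbein~\cite{Szy} models the repair of a system with correlated failures. We know a list of $k$ possible sets of failed components, called \emph{realizations}, in a universe of size $n$. A test inspects a set of components, and reports and repairs the failed ones among them. Tests are chosen adaptively until the hidden realization is both identified and repaired. Combining an \textsc{Optimal Decision Tree} algorithm with the greedy algorithm for \textsc{Set Cover}, Szyfelbein obtained the ratio $O(\log(k\cdot n))$. This becomes $O(\log(k\cdot r))$ when realizations have at most $r$ elements. The same paper asks whether the ratio can be lowered to $O(\log r)$.

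For two versions of the objective the answer is easy. Take a \textsc{Set Cover} instance with optimum $C$, and let the realizations be the empty set and all $n$ singletons. The empty realization is identified only when the performed tests cover the universe, and performing a cover is a feasible strategy. So the optimal worst-case cost is $C$. If the empty set has weight $n$ and each singleton has weight $1$, the optimal weighted average lies between $C/2$ and $C$. By~\cite{DS}, both objectives are NP-hard to approximate within $o(\log n)$ already for $r=1$. This use of a heavy hypothesis is familiar from decision trees~\cite{CPRAM}.

The substantial case is the average cost when all realizations are equally likely, which is also the setting of the average-case decision tree guarantee in~\cite{Szy}. We call it the \textsc{Uniform Adaptive Set Cover}. Here no single realization carries much weight, and we show in Section~\ref{sec:upper} that the ratio $8r$ is achievable. The only lower bound growing with $r$ that we are aware of is the $(1-o(1))\ln r$ inherited from \textsc{Set Cover}, which is consistent with a positive answer to the question. We give a negative answer under either of two assumptions.

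\begin{theorem}\label{thm:sat}
Let $0<\varepsilon<1/3$. If the \textsc{Uniform Adaptive Set Cover} with unit costs has a polynomial-time $O(r^{1/3-\varepsilon})$-approximation algorithm, then for some $\delta>0$, \textsc{3SAT} with $N$ clauses can be solved in time $2^{O(N^{1-\delta})}$.
\end{theorem}

\begin{theorem}\label{thm:w1}
Assume $\mathrm{W[1]}\neq\mathrm{FPT}$. Let $\alpha$ and $f$ be computable functions with $\alpha(r)=r^{o(1)}$. Then the \textsc{Uniform Adaptive Set Cover} with unit costs has no $\alpha(r)$-approximation algorithm that runs in time $f(r)\cdot\poly(|\cI|)$ on an instance $\cI$.
\end{theorem}

The difficulty in proving such bounds is that an element, once found, reveals all the sets that contain it. Suppose that a realization encodes $r$ constraints of a hard problem. A strategy could first discover these few constraints and then satisfy only them, which is easy. We avoid this by making the useful constraints correspond to \emph{absent} elements. A realization consists of many stages. To pass a stage, the strategy must name several slots that contain no element. It learns where the elements of a stage could lie only after passing the previous stage, and an element found ahead of time concerns only a slot that is useless anyway. Thus the strategy either buys in advance a family of tests that certifies many random slots, or it pays again at almost every stage. We call the task of finding such a family \textsc{Bundle Coverage}, and show that it is hard.

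\subsection{Related Work}

\paragraph*{Decision trees and adaptive covering}
Logarithmic ratios in the number of scenarios are known for the \textsc{Optimal Decision Tree}~\cite{CLS,ZN,Szy} and for more general covering problems~\cite{NKN}. For decision trees with uniform weights, Chakaravarthy et al.~\cite{CPRAM} proved NP-hardness of the factor $4-\varepsilon$. Li, Liang and Mussmann~\cite{LLM} analyzed the greedy algorithm by charging its paths to \textsc{Min-Sum Set Cover}~\cite{FLT}. Our $8r$-approximation uses the same kind of charging.

\paragraph*{Parameterized Set Cover}
Replacing long labels by short hash values is a standard step in the inapproximability of parameterized \textsc{Set Cover}. See Karthik, Laekhanukit and Manurangsi~\cite{KLM}, and the near-logarithmic bounds of Guruswami and Ren~\cite{GR} and Lin and Zheng~\cite{LZ}. Lemma~\ref{lem:clique} below hashes the endpoints of edges as in~\cite{GR}. In those works a small family misses some element. That is the right gap for a worst-case objective, but it does not by itself force a large uniform average.

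\paragraph*{Agreement tests}
Dinur and Manurangsi~\cite{DM} gave $K$ players random subsets of the clauses of a formula, and proved an agreement theorem with soundness $K^{-1+o(1)}$. Section~\ref{sec:hard} follows their framework. We need a version in which players have long lists of assignments and are compared only on the variables common to $d$ players. We prove it directly, by a component-growth argument in the spirit of the sampling lemma of~\cite{KKT}. The use of many players in one check goes back to Feige~\cite{Fei}.

\paragraph*{The assumptions}
The statement that \textsc{3SAT} has no $2^{O(N^{1-\delta})}$-time algorithm for any $\delta>0$ is the \emph{Satisfiability Hypothesis} of Stearns and Hunt~\cite{SH}. We do not assume the stronger Exponential Time Hypothesis, of which a refutation has been announced (see~\cite{LZ}). A running time of $2^{o(N)}$ does not by itself contradict the Satisfiability Hypothesis.

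\section{Problem Setup}

We write $[t]=\{1,\dots,t\}$, and $\log$ has base $2$. All algorithms are deterministic.

An instance $\cI$ of the \textsc{Uniform Adaptive Set Cover} consists of a universe $\cU$, a family $\cS$ of subsets of $\cU$ whose union is $\cU$, positive integer costs on $\cS$, and an explicit list $\cR$ of distinct subsets of $\cU$. The members of $\cS$ are \emph{tests} and those of $\cR$ are \emph{realizations}. Let $r=\max_{R\in\cR}|R|$. If $R$ is the hidden realization, performing $S$ has the \emph{outcome} $S\cap R$. A \emph{strategy} is a decision tree $D$ such that, for each $R\in\cR$, the tests on the path of $R$ cover $R$ and their outcomes determine $R$. Their total cost is $\cost(D,R)$. The goal is to minimize the expectation of $\cost(D,R)$ for a uniformly random $R\in\cR$, and $\OPT(\cI)$ is the minimum. Up to the factor $|\cR|$, this is the average-case objective of~\cite{Szy} with all weights equal to $1$.

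Our intermediate problem is \textsc{Bundle Coverage}. An instance of \emph{arity} $d\ge2$ consists of a set $\Lambda$ of \emph{labels}, a nonempty list $\cB$ of \emph{bundles}, and positive integers $K,H,Q$. A bundle $\beta$ has $d$ \emph{classes} $C_1(\beta),\dots,C_d(\beta)\subseteq\Lambda$. Different entries of $\cB$ count as different bundles. A set $W\subseteq\Lambda$ \emph{secures} $\beta$ if it meets all $d$ classes, and $\val(W)$ is the fraction of bundles that $W$ secures. The instance is
\begin{itemize}
\item a \emph{yes-instance} if some $W$ with $|W|\le K$ has $\val(W)\ge 1/Q$;
\item a \emph{no-instance} if every $W$ with $|W|\le H$ has $\val(W)\le 1/(1024Q)$.
\end{itemize}

We use the quasi-linear PCP theorem~\cite{BS,Din}, combined with the usual reduction of the number of occurrences~\cite{PY}.

\begin{theorem}\label{thm:pcp}
There are constants $\gamma>0$ and $\Delta$ and a polynomial-time algorithm that maps a 3-CNF formula with $N_0$ clauses to a 3-CNF formula $\Phi$ with $N\le N_0\log^{O(1)}N_0$ clauses, in which every variable occurs in at most $\Delta$ clauses. If the input is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\gamma N$ clauses of $\Phi$.
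\end{theorem}

We also use McDiarmid's inequality~\cite{McD}: if a function $F$ of $T$ independent random variables changes by at most $c$ when one of them is changed, then $\Pr[F\ge\E F+\lambda]\le\exp(-2\lambda^2/(Tc^2))$. Finally, we need a standard hash family.

\begin{lemma}\label{lem:hash}
Let $\ell\ge1$, $d\ge2$, and let $q\ge2$ be a power of two. There is an explicit list $\cG$ of at most $(2\ell d^2q^d)^{d+1}$ functions $\{0,1\}^\ell\to[q]$ such that any $d$ distinct strings all receive the same value under a random $g\in\cG$ with probability at most $2q^{1-d}$.
\end{lemma}
\begin{proof}
Let $\mathbb F$ be the smallest field of characteristic two with at least $\ell d^2q^d$ elements. Choose $\theta\in\mathbb F$ and a polynomial $p$ over $\mathbb F$ of degree less than $d$ uniformly at random. Map $x$ to the first $\log q$ bits of $p(\sum_i x_i\theta^{i-1})$. Two of the $d$ arguments of $p$ coincide with probability at most $d^2\ell/|\mathbb F|\le q^{-d}$. Otherwise the $d$ values are independent and uniform.
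\end{proof}

\section{The reduction}\label{sec:reduction}

We first show that a gap for \textsc{Bundle Coverage} yields a gap of $H/(64K)$ for the \textsc{Uniform Adaptive Set Cover}. The size of the realizations depends on neither the number of labels nor the number of bundles.

\begin{theorem}\label{thm:reduction}
From a \textsc{Bundle Coverage} instance of arity $d$ one can construct an integer $X$ and a unit-cost instance $\cI$ of the \textsc{Uniform Adaptive Set Cover} with
\[
H\le r=O\bigl(HQd\log(HQd)\bigr),
\]
in time $\poly(|\Lambda|)\cdot(|\cB|\cdot r)^{O(r)}$. For a yes-instance $\OPT(\cI)\le 3KX$, and for a no-instance $\OPT(\cI)>3HX/64$.
\end{theorem}

\subsection{The instance}

Let $L$ be the smallest positive even integer with $2^{L/(8d)}\ge 8H^2QL$. Then $d\le L=O(d\log(HQd))$. Put
\[
M=8QL,\qquad X=HM,\qquad P=HX,\qquad\text{so that}\qquad 2^{-L/(8d)}\le 1/P.
\]
There are $H$ \emph{stages}, and each has its own $M$ \emph{slots}. The \emph{record} of a slot consists of
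\begin{itemize}
\item a state, which is either \emph{clean} or \emph{faulty};
\item a bundle $\beta\in\cB$ and a position $j\in[d]$;
\item a \emph{channel} $y\in[X]$ and a \emph{tag} $\xi\in[P]$.
\end{itemize}
The data $z_t$ of stage $t$ consist of the records of its slots and one more tag from $[P]$, the tag of the stage. Let $\boldsymbol\beta_t$ be the sequence of the $M$ bundles in $z_t$. Every possible $z=(z_1,\dots,z_H)$ defines a realization $R_z$, which has two kinds of elements.
\begin{enumerate}
\item For each faulty slot $\iota$, it contains the \emph{warning} $(\iota,\beta,j,y,\xi)$ formed from the record of $\iota$. A clean slot contributes no element.
\item For $t=0,\dots,H$, it contains the $t$-th \emph{key} $(t,z_t,\boldsymbol\beta_{t+1})$. Here $z_0$ and $\boldsymbol\beta_{H+1}$ are empty.
\end{enumerate}
The keys determine $z$, so the realizations are distinct. Hence, for a uniformly random realization, all components of $z$ are independent and uniform. The universe is the union of all realizations. There are four kinds of tests, all of cost $1$.
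\begin{enumerate}
\item The \emph{start test} contains all $0$-th keys.
\item For $\lambda\in\Lambda$ and $y\in[X]$, the \emph{label test} $(\lambda,y)$ contains all warnings with channel $y$ whose bundle $\beta$ and position $j$ satisfy $\lambda\in C_j(\beta)$.
\item For a stage $t$ and a set $J$ of exactly $L$ of its slots, the \emph{door test} $(t,J)$ contains all $t$-th keys in which every slot of $J$ is clean.
\item For a slot $\iota$ and $\xi\in[P]$, the \emph{tag test} $(\iota,\xi)$ contains all warnings of $\iota$ with tag $\xi$. For a stage $t$, the tag test $(t,\xi)$ contains all $t$-th keys in which the tag of the stage is $\xi$.
\end{enumerate}
If several descriptions give the same set, we fix one of them when analyzing a strategy. The start test and the tag tests cover the universe. We have $r=X+H+1$. There are $(2|\cB|dXP)^XP^H=(|\cB|r)^{O(r)}$ realizations and at most $|\Lambda|X+2^{O(r)}$ tests, which gives the claimed construction time.

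\begin{lemma}
For a yes-instance, $\OPT(\cI)\le3KX$.
\end{lemma}
\begin{proof}
Let $|W|\le K$ and $\val(W)\ge1/Q$. Perform the start test and all label tests $(\lambda,y)$ with $\lambda\in W$ and $y\in[X]$. If the bundle of a faulty slot is secured by $W$, its warning is now found.

Process the stages in order. When stage $t$ is reached, the previous key has revealed $\boldsymbol\beta_t$. So we know which slots of this stage are both clean and have a bundle secured by $W$. If there are at least $L$ of them, one door test finds the $t$-th key. Otherwise we find it by performing all $P$ tag tests of the stage. The key reveals $z_t$, and at most $M$ tag tests cover the warnings of the stage. At the end $R_z$ is identified and covered.

The number of clean slots with a secured bundle in a stage is binomial with mean at least $M/(2Q)=4L$. By the Chernoff bound, it is less than $L$ with probability at most $e^{-9L/8}\le1/P$. The expected cost is therefore at most $1+KX+H(2+M)\le(K+2)X\le3KX$.
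\end{proof}

\subsection{The cost of a no-instance}

Fix a no-instance and a strategy $D$. Let $B=HX/16$, which is an integer. We show that $D$ performs more than $B$ tests with probability greater than $3/4$. We run $D$ in a simulation that answers some tests without looking at $z$, and bound the probability that any such answer is wrong. This is the ``identical until bad'' method from cryptography~\cite{BR}.

At any moment, let $W_y$ be the set of labels $\lambda$ for which the label test $(\lambda,y)$ has been performed. Channel $y$ is \emph{heavy} if $|W_y|>H$ and \emph{light} otherwise. During the first $B$ tests there are at most $X/16$ heavy channels. A slot is \emph{exposed} if its warning has been returned by a label test. The simulation starts by making stage $1$ \emph{current}, and follows these rules.
\begin{enumerate}
\item When stage $t$ becomes current, $\boldsymbol\beta_t$ is disclosed. A slot of this stage is \emph{promising} if, at this moment, it is unexposed and its bundle is secured by $W_y$ for at least $X/4$ light channels $y$. The stage is \emph{easy} if it has at least $L/2$ promising slots, and \emph{hard} otherwise.
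\item An easy stage is \emph{released} at once. A hard stage is released after $X/4$ further tests have been answered. On release, $z_t$ is disclosed and the next stage, if any, becomes current.
\item For an unreleased stage, the following tests are \emph{blocked}: its door tests, its own tag tests, and the tag tests of its unexposed slots. A blocked test gets the answer $\emptyset$. Every other test gets its true outcome.
\end{enumerate}
The simulation stops after $B$ tests, or earlier if $D$ reaches a leaf or has no branch for the given answer. The \emph{history} is the sequence of answers and disclosures so far. Disclosures serve only the analysis and are not passed to $D$.

\begin{lemma}\label{lem:product}
Conditioned on any history, the tags of the unreleased stages and the records of their unexposed slots are mutually independent. Each such tag is uniform. Each such record is uniform among the records that
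\begin{enumerate}
\item[(a)] have the disclosed bundle, if the bundle of the slot has been disclosed, and
\item[(b)] are clean or satisfy $W_y\cap C_j(\beta)=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
The history fixes the data of the released stages, the disclosed bundles and the records of the exposed slots. It also implies (a) and (b) for the remaining slots. Conversely, every $z$ that obeys these restrictions reproduces the history, by induction on its length. Indeed, the answer to a blocked test is fixed. By (b), a label test returns only warnings of slots whose records are fixed. Every other unblocked test depends only on fixed data, and so do the disclosures and the decisions to release a stage. Thus the history occurs exactly when $z$ lies in the product set described by the restrictions.
\end{proof}

\begin{lemma}\label{lem:easy}
The expected number of easy stages in the simulation is at most $H/8$.
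\end{lemma}
\begin{proof}
Condition on a history that ends just before $\boldsymbol\beta_t$ is disclosed, and take an unexposed slot of stage $t$. Condition (b) holds for at least half of all records. By Lemma~\ref{lem:product}, the bundle of the slot takes each value with probability at most $2/|\cB|$.

Every light channel has $\val(W_y)\le1/(1024Q)$. By Markov's inequality, a uniform bundle is secured in at least $X/4$ light channels with probability at most $4/(1024Q)$. The expected number of promising slots is thus at most $8M/(1024Q)=L/16$. So the stage is easy with probability at most $1/8$. Summing over the stages proves the lemma.
\end{proof}

\begin{lemma}\label{lem:blocked}
Conditioned on any history after which $D$ performs a blocked test, the true outcome of this test is nonempty with probability at most $1/P$.
\end{lemma}
\begin{proof}
For a tag test this follows from Lemma~\ref{lem:product}, since (a) and (b) do not restrict tags. Consider a door test $(t,J)$. If a slot of $J$ is exposed, it is faulty and the true outcome is empty. So assume that no slot of $J$ is exposed.

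For a slot of $J$, choose $y\in[X]$ and $j\in[d]$ uniformly. Let $\beta$ be its disclosed bundle if there is one, and a uniform bundle otherwise. Put $\mu=\Pr[W_y\cap C_j(\beta)=\emptyset]$. By Lemma~\ref{lem:product}, the slot is clean with conditional probability $1/(1+\mu)$. Call the slot \emph{doubtful} if $\Pr[W_y\text{ secures }\beta]\le3/4$. A doubtful slot has $\mu\ge1/(4d)$.

We claim that at least $L/2$ slots of $J$ are doubtful. If stage $t$ is not yet current, all of them are, since $\Pr[W_y\text{ secures }\beta]\le1/16+1/(1024Q)$. If stage $t$ is current, it is hard, so more than $L/2$ slots of $J$ are not promising. Take such a slot. When the stage became current, its bundle was secured in at most $X/16$ heavy and fewer than $X/4$ light channels. Fewer than $X/4$ of the sets $W_y$ have changed since then. Hence the slot is doubtful.

By independence, all slots of $J$ are clean with probability at most
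\[
\left(1+\frac1{4d}\right)^{-L/2}\le2^{-L/(8d)}\le\frac1P.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Only the bound for a no-instance remains. By Lemma~\ref{lem:blocked}, the simulation gives some wrong answer with probability at most $B/P=1/16$. Suppose that it gives none, and that $D$ finishes on $R_z$ within $B$ tests. Then the simulation coincides with the real execution. Since $D$ covers the $H$-th key, some unblocked test returned this key, so all $H$ stages were released. Each hard stage took $X/4$ tests, so at most $4B/X=H/4$ stages were hard and at least $3H/4$ were easy. By Lemma~\ref{lem:easy} and Markov's inequality, this has probability at most $1/6$.

Thus $D$ performs more than $B$ tests with probability at least $1-1/16-1/6>3/4$. Its expected cost exceeds $3B/4=3HX/64$.
\end{proof}

\section{Finding Hard Instances of Bundle Coverage}\label{sec:hard}

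We give two constructions. The first is short, but its $Q$ is a high power of the gap $H/K$. In the second, both $K$ and $Q$ are nearly linear in the gap.

\subsection{Instances from Clique}

\begin{lemma}\label{lem:clique}
Given a graph $G=(V,E)$ and integers $\rho\ge\kappa\ge3$, one can construct, in time polynomial in $|V|$ and $Q$, a \textsc{Bundle Coverage} instance with
\[
d=K=\tbinom\kappa2,\quad H=\rho K,\quad Q=\rho^{O(\kappa^2)},\quad|\Lambda|\le K|V|^2,\quad|\cB|\le(Q\log|V|)^{O(1)},
\]
where $Q$ depends only on $\rho$ and $\kappa$. It is a yes-instance if $G$ has a $\kappa$-clique, and a no-instance otherwise.
\end{lemma}
\begin{proof}
The labels are the tuples $(i,j,x,x')$ with $1\le i<j\le\kappa$ and $xx'\in E$. Let $q$ be the smallest power of two with $q\ge1024(2H)^{\kappa+2}$, and put $Q=q^\kappa$. Encode the vertices by $\lceil\log|V|\rceil$ bits, and take the list $\cG$ of Lemma~\ref{lem:hash} for pairs of strings. For each $g\in\cG$ and $c\in[q]^\kappa$ there is a bundle. Its class for the pair $i<j$ consists of the labels $(i,j,x,x')$ with $g(x)=c_i$ and $g(x')=c_j$.

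If $x_1,\dots,x_\kappa$ form a clique, the $K$ labels $(i,j,x_i,x_j)$ secure one bundle for each $g$. Their value is $1/Q$.

Suppose that there is no $\kappa$-clique. Let $|W|\le H$, and let $U$ be the set of at most $2H$ vertices that occur in labels of $W$. If $W$ secures $(g,c)$, then $c\in g(U)^\kappa$. Moreover, $g$ is not injective on $U$, since otherwise the preimages of $c_1,\dots,c_\kappa$ in $U$ would form a clique. A random $g$ fails to be injective on $U$ with probability at most $(2H)^2/q$. Hence $\val(W)\le(2H)^{\kappa+2}/(qQ)\le1/(1024Q)$.
\end{proof}

\subsection{Instances from 3SAT}

Fix an integer $d\ge3$. In this subsection the hidden constants may depend on $d$, and $N$ is sufficiently large.

\begin{theorem}\label{thm:bundle}
Let $\Phi$ be a 3-CNF formula with $N$ clauses in which every variable occurs in at most $\Delta$ clauses. Let $b$ be the largest power of two with $b^{4d^2}\le N$. In time $2^{O(N/\sqrt b)}$ one can construct a list of \textsc{Bundle Coverage} instances of arity $d$ with
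\[
K=b^{d+1},\qquad H=b^{2d+1},\qquad Q=b^{d+2},\qquad|\cB|=N^{O(1)}.
\]
If $\Phi$ is satisfiable, all of them are yes-instances. If every assignment violates at least $\gamma N$ clauses, at least one of them is a no-instance.
\end{theorem}

Put $\rho=H/K=b^d$, $s=\rho\log^2H$ and $T=b^{3d^2}$. We call the members of $[K]$ \emph{players}. A \emph{batch} is a sequence of $d-1$ independent uniform players. The construction is as follows.
\begin{enumerate}
\item Partition the clauses into $T$ blocks of size at most $2N/T$.
\item Independently for each block, draw $s$ independent uniform players, called its \emph{scouts}. Also draw a uniform $\tau\in\{0,\dots,s-1\}$ and $\tau$ independent batches. The \emph{team} of the block is the set of all players drawn for it. A player \emph{holds} the clauses of every block whose team it belongs to, and it holds their variables. Discard the choice of teams if some player holds more than $N/\sqrt b$ clauses.
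\item A label is a pair $(a,\sigma)$, where $a$ is a player, the \emph{owner} of the label, and $\sigma$ is an assignment to the variables held by $a$ that satisfies all clauses held by $a$.
\item For $\mathbf a=(a_1,\dots,a_d)\in[K]^d$, let $I(\mathbf a)$ be the set of variables held by all of $a_1,\dots,a_d$. Encode assignments to $I(\mathbf a)$ as strings of $3N$ bits. Take $\cG$ from Lemma~\ref{lem:hash} with $\ell=3N$ and $q=Q$. For each $(\mathbf a,g,c)\in[K]^d\times\cG\times[Q]$ there is a bundle, whose $i$-th class consists of the labels $(a_i,\sigma)$ with $g(\sigma|_{I(\mathbf a)})=c$.
\end{enumerate}
The list has one instance for each outcome of Step 2 that is not discarded. There are at most $(sK^{sd})^T=2^{O(N/b)}$ outcomes. Each instance has at most $K2^{3N/\sqrt b}$ labels and $N^{O(1)}$ bundles, which gives the running time. If $\Phi$ is satisfiable, the $K$ restrictions of a satisfying assignment secure one bundle for each pair $(\mathbf a,g)$. So every instance is a yes-instance.

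For the other direction, we describe the agreements among a set of labels by a combinatorial object that does not mention assignments. A \emph{link system} consists of a vertex set $[w]$ with $w\le H$, an owner $o(v)\in[K]$ for each vertex $v$, and a set of \emph{links} $(v,v',\mathbf a)$ with $\mathbf a\in[K]^d$, $o(v)=a_1$ and $o(v')=a_2$. We call $v$ the \emph{tail} and $v'$ the \emph{head} of the link. We require that different links with the same $\mathbf a$ have different tails and different heads. The system is \emph{dense} if it has at least $\eta K^d$ links, where $\eta=1/(1024d^2)$.

\begin{lemma}\label{lem:links}
Let $W$ be a set of at most $H$ labels with $\val(W)>1/(1024Q)$. Then, after numbering $W$, there is a dense link system on $W$ in which the assignments of the tail and the head of each link $(v,v',\mathbf a)$ agree on $I(\mathbf a)$.
\end{lemma}
\begin{proof}
For $\mathbf a\in[K]^d$, let $V_i$ be the set of restrictions to $I(\mathbf a)$ of the labels in $W$ owned by $a_i$. If $W$ secures $(\mathbf a,g,c)$, there are $x_i\in V_i$ with $g(x_1)=\dots=g(x_d)=c$. Either two of the $x_i$ coincide, or all are distinct. So, for fixed $\mathbf a$ and random $g$, the expected number of secured values $c$ is at most
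\[
\sum_{i<j}|V_i\cap V_j|+2Q^{1-d}\prod_{i=1}^d|V_i|.
\]
Now let $\mathbf a$ be uniform. Its entries are independent, and a uniform player owns at most $\rho$ labels of $W$ on average. By symmetry among the positions,
\[
\frac1{1024}<Q\cdot\val(W)\le\frac{d^2}2\,\E|V_1\cap V_2|+2Q^{1-d}\rho^d.
\]
The last term equals $2b^{2-d}$, which is at most $1/2048$. Hence $\E|V_1\cap V_2|\ge\eta$. For each $\mathbf a$ and each $x\in V_1\cap V_2$, create one link from a label of $a_1$ with restriction $x$ to a label of $a_2$ with restriction $x$. Different values of $x$ give different tails and different heads.
\end{proof}

Fix a link system. For $A\subseteq[K]$, let $G_A$ be the undirected graph on the vertices with owners in $A$, with an edge $vv'$ for every link $(v,v',\mathbf a)$ such that $a_1,\dots,a_d\in A$. For an arbitrary vertex $v$, consider the components of $G_A$ that contain the head of some link $(v,v',\mathbf a)$ with $a_2,\dots,a_d\in A$. The \emph{anchor} $\anc_A(v)$ is the largest of these components, with ties broken by the smallest vertex number. It is empty if there is no such component. The owner of $v$ need not be in $A$. Note that $|\anc_A(v)|$ does not decrease when $A$ grows.

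Call a link $(v,v',\mathbf a)$ \emph{bad for} $A$ if $v'\notin\anc_{A\cup\{a_2\}}(v)$. The next lemma is the main step. A bad link provides a way to enlarge a component or an anchor by a constant factor, and for each vertex this can happen only $O(\log H)$ times.

\begin{lemma}\label{lem:growth}
Fix $A_0\subseteq[K]$, and obtain $A_{j+1}$ from $A_j$ by adding the players of an independent batch. For a uniform $\tau\in\{0,\dots,s-1\}$, the expected number of links that are bad for $A_\tau$ is at most $4K^d/\log H$.
\end{lemma}
\begin{proof}
Let $(v,v',\mathbf a)$ be bad for $A_j$. Put $A'=A_j\cup\{a_2\}$, let $\Gamma$ be the component of $v'$ in $G_{A'}$, and let $\Gamma'=\anc_{A'}(v)$. These two sets are disjoint. We distinguish two types of bad links.
\begin{enumerate}
\item Assume $|\Gamma'|\ge|\Gamma|/2$. Suppose that the next batch is $(a_1,a_3,\dots,a_d)$. Then $v$ is a vertex of $G_{A_{j+1}\cup\{a_2\}}$. It is joined to $\Gamma$ by the given link, and to $\Gamma'$ by the definition of the anchor. So the component of $v'$ grows by a factor of at least $3/2$.
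\item Assume $|\Gamma'|<|\Gamma|/2$. Suppose that the next batch is $(a_2,\dots,a_d)$. Then the component of $v'$ in $G_{A_{j+1}}$ is a candidate for the anchor of $v$, so
\[
|\anc_{A_{j+1}}(v)|\ge|\Gamma|>2|\Gamma'|\ge2|\anc_{A_j}(v)|.
\]
\end{enumerate}
Fix $v'$. The size of its component in $G_{A_j\cup\{o(v')\}}$ is nondecreasing in $j$ and lies in $[1,H]$. So it grows by a factor of at least $3/2$ in at most $2\log H$ steps. Different links with head $v'$ prescribe different batches, and each batch has probability $K^{1-d}$. Therefore the expected number of bad links of type 1 with head $v'$, summed over $j=0,\dots,s-1$, is at most $2K^{d-1}\log H$.

Now fix $v$. The integer $|\anc_{A_j}(v)|$ is nondecreasing and lies in $[0,H]$. So it more than doubles in at most $\log(H+1)\le2\log H$ steps. Different links with tail $v$ prescribe different batches. Hence the same bound holds for bad links of type 2 with tail $v$.

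Summing over at most $H$ vertices and averaging over $j$ gives $4HK^{d-1}\log H/s=4K^d/\log H$.
\end{proof}

For a clause $C$, let $A_C$ be the team of its block. For a variable $x$, let $A_x$ be the set of players that hold $x$. Thus $A_x$ is the union of the teams $A_C$ over the clauses containing $x$. We say that a vertex $v$ \emph{succeeds} on $C$ if some vertex with an owner in $A_C$ belongs to $\anc_{A_x}(v)$ for every variable $x$ of $C$. Otherwise $v$ \emph{fails} on $C$. This notion depends only on the link system and the teams.

\begin{lemma}\label{lem:teams}
With probability $1-o(1)$, the random choice of teams is not discarded, and every dense link system has a vertex that fails on fewer than $\gamma N$ clauses.
\end{lemma}
\begin{proof}
Fix a dense link system with $m$ links, and a clause $C$. Let $\deg(v)$ be the number of links with tail $v$. We consider only vertices with $\deg(v)>0$. Let $u_1,\dots,u_s$ be the scouts of the block of $C$. Let $Y_v$ count the pairs consisting of an index $i\in[s]$ and a link $(v,v',\mathbf a)$ with $a_2=u_i$. Let $Z_v$ count those pairs for which $v'\notin\anc_{A_x}(v)$ for some variable $x$ of $C$. If $v$ fails on $C$, then $Z_v=Y_v$.

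The variable $Y_v$ has mean $\mu_v=s\deg(v)/K$. It is a sum of $s$ independent terms from $[0,K^{d-2}]$, so its variance is at most $K^{d-2}\mu_v$. By the inequalities of Chebyshev and Markov,
\begin{equation}\label{eq:fail}
\Pr[v\text{ fails on }C]\le\Pr[Y_v<\mu_v/2]+\Pr[Z_v\ge\mu_v/2]\le\frac{4K^{d-2}+2\,\E Z_v}{\mu_v}.
\end{equation}

To bound $\sum_v\E Z_v$, fix $i$ and a variable $x$ of $C$. Let $A$ be the set of players formed by all the draws that make up $A_x$, except for the draw of $u_i$. Then $u_i$ is independent of $A$, and $A_x=A\cup\{u_i\}$. A link is counted for this $i$ and $x$ exactly when it is bad for $A$ and $a_2=u_i$. Condition on the other scouts of this block and on the teams of the other blocks. Then $A$ has the distribution of Lemma~\ref{lem:growth}. So the expected count for $i$ and $x$ is at most $4K^{d-1}/\log H$, and $\sum_v\E Z_v\le12sK^{d-1}/\log H$. Substituting into~\eqref{eq:fail} gives
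\[
\sum_v\deg(v)\Pr[v\text{ fails on }C]\le\frac Ks\left(4HK^{d-2}+\frac{24sK^{d-1}}{\log H}\right)\le\frac{28K^d}{\log H}.
\]

Let $F$ be the fraction of clauses on which $v$ fails, averaged over $v$ with weights $\deg(v)/m$. Since $m\ge\eta K^d$, we get $\E F\le28/(\eta\log H)\le\gamma/2$. Changing the team of one block affects only the clauses that share a variable with a clause of that block. There are at most $6\Delta N/T$ of them, so $F$ changes by at most $6\Delta/T$. By McDiarmid's inequality,
\[
\Pr[F\ge\gamma]\le\exp\bigl(-\gamma^2T/(72\Delta^2)\bigr).
\]
There are at most $H\cdot K^H\cdot2^{H^2K^d}$ link systems. This is $2^{O(T/b)}$, because $H^2K^d=b^{d^2+5d+2}\le T/b$ for $d\ge3$. By the union bound, with probability $1-o(1)$ every dense system has $F<\gamma$, and hence a vertex as required.

Finally, a player belongs to each team independently with probability at most $sd/K\le1/(4\sqrt b)$. By the same concentration inequality, it belongs to more than $T/(2\sqrt b)$ teams with probability at most $e^{-T/(8b)}$. So with probability $1-o(1)$ no player holds more than $N/\sqrt b$ clauses.
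\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bundle}]
Assume that every assignment violates at least $\gamma N$ clauses, and fix teams as in Lemma~\ref{lem:teams}. Suppose that the resulting instance is not a no-instance. Then Lemma~\ref{lem:links} gives a dense link system whose vertices are labels. Let $v$ be a vertex that fails on fewer than $\gamma N$ clauses.

Take a variable $x$. Every vertex of $G_{A_x}$ assigns a value to $x$. Every edge of $G_{A_x}$ comes from a link with $x\in I(\mathbf a)$, so this value is constant on each component. Let $\sigma^*(x)$ be the value on $\anc_{A_x}(v)$, or $0$ if this anchor is empty.

If $v$ succeeds on a clause $C$, then some label whose owner holds $C$ agrees with $\sigma^*$ on all variables of $C$. This label satisfies $C$, and so does $\sigma^*$. Hence $\sigma^*$ violates fewer than $\gamma N$ clauses, a contradiction.
\end{proof}

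\section{Putting Things Together}

Suppose that an algorithm has ratio at most $H/(64K)$ on an instance produced by Theorem~\ref{thm:reduction}. The expected cost of its strategy is then at most $3HX/64$ for a yes-instance, and more than $3HX/64$ for a no-instance. This cost can be computed by running the strategy on every realization. So the algorithm distinguishes the two cases.

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
Choose $d\ge3$ such that $(3d+4)(1/3-\varepsilon)<d$. Given a 3-CNF formula, apply Theorem~\ref{thm:pcp} to get a formula with $N$ clauses. If $N$ is below a suitable constant, use exhaustive search. Otherwise apply Theorem~\ref{thm:bundle}, and then apply Theorem~\ref{thm:reduction} to each instance in the list. The resulting instances have
\[
r=O(b^{3d+3}\log b)\le b^{3d+4}\qquad\text{and}\qquad\frac H{64K}=\frac{b^d}{64}.
\]
By the choice of $d$, the ratio $O(r^{1/3-\varepsilon})$ is at most $b^d/64$. We declare the formula satisfiable if and only if the computed strategy has expected cost at most $3HX/64$ on every instance. This answer is correct by the three theorems.

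Since $r\log(|\cB|r)=O(N/b)$, each instance has size $2^{O(N/\sqrt b)}$, and the whole computation takes time
\[
2^{O(N/\sqrt b)}=2^{O(N^{1-1/(8d^2)})}.
\]
As $N$ is quasi-linear in the size of the original formula, every $\delta<1/(8d^2)$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w1}]
We decide whether a graph $G=(V,E)$ has a $\kappa$-clique, where $\kappa\ge3$. Apply Lemma~\ref{lem:clique} and then Theorem~\ref{thm:reduction}. The resulting $r$ is computable from $\rho$ and $\kappa$, and satisfies $\rho\le r\le\rho^{O(\kappa^2)}$. For fixed $\kappa$ we therefore have $\alpha(r)=\rho^{o(1)}$. By trying $\rho=\kappa,\kappa+1,\dots$, we find a value with $\alpha(r)\le\rho/64=H/(64K)$.

With this choice, $Q$ and $r$ are computable functions of $\kappa$. The factor $(\log|V|)^{O(r)}$ in the construction time is at most $|V|$ times a computable function of $r$. So the assumed algorithm would make \textsc{Clique} fixed-parameter tractable, contradicting $\mathrm{W[1]}\neq\mathrm{FPT}$.
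\end{proof}

\section{A Linear Upper Bound}\label{sec:upper}

We now show that, with uniform weights, the ratio can be bounded in terms of $r$ alone. In \textsc{Min-Sum Set Cover} with costs, we have to order a family of sets. The \emph{covering time} of an item is the total cost of the sets up to and including the first one that covers it. The goal is to minimize the sum of the covering times. The greedy algorithm is a $4$-approximation~\cite{FLT,MBMW}.

\begin{theorem}\label{thm:upper}
The \textsc{Uniform Adaptive Set Cover} with arbitrary costs has a polynomial-time $8r$-approximation algorithm.
\end{theorem}
\begin{proof}
The strategy works in phases. At the start of a phase, let $A$ be the set of elements found so far and let $\cV$ be the family of realizations consistent with all outcomes. Every member of $\cV$ contains $A$.
\begin{enumerate}
\item Let $\cV'=\cV\setminus\{A\}$. If $\cV'$ is empty, stop: the hidden realization is $A$, and it is covered.
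\item Form the \textsc{Min-Sum Set Cover} instance with items $\cV'$, in which a test $S$ covers the item $R$ if $S$ meets $R\setminus A$. Compute the greedy order.
\item Perform the tests in this order, until an element outside $A$ is found or all items are covered. Then start a new phase.
\end{enumerate}
In this phase each $R\in\cV'$ pays exactly its covering time. If $A\in\cV$, the realization $A$ pays the largest covering time. So the cost of the phase, summed over $\cV$, is at most $8$ times the optimum of the instance in Step 2.

Let $D^*$ be an optimal strategy, and consider its path on which each test $S$ has the outcome $S\cap A$. Every $R\in\cV'$ follows this path up to the first test that meets $R\setminus A$. Such a test exists because $D^*$ covers $R$. The tests on this path therefore give an order in which the covering time of $R$ is at most $\cost(D^*,R)$. Hence the total cost of the phase is at most $8\sum_{R\in\cV'}\cost(D^*,R)$.

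A realization $R$ belongs to $\cV'$ in at most $|R|\le r$ phases, since each of them finds a new element of $R$. Summing over all phases in the decision tree gives the ratio $8r$. It also shows that Step 2 is executed at most $r|\cR|$ times in total.
\end{proof}

\section{Conclusions}

Under the Satisfiability Hypothesis, Theorems~\ref{thm:sat} and~\ref{thm:upper} show that the best polynomial-time ratio for the \textsc{Uniform Adaptive Set Cover}, as a function of $r$, is $r^{\Theta(1)}$. Under either this hypothesis or $\mathrm{W[1]}\neq\mathrm{FPT}$, the guarantee $O(\log(k\cdot r))$ of~\cite{Szy} cannot be improved to $O(\log r)$ or to any power of $\log r$, even with uniform weights and unit costs.

We have not determined the exponent, which lies between $1/3$ and $1$. For a gap $\rho$, our realizations have about $\rho^2$ stages with about $\rho$ slots each, and a better bound by this route would have to save on one of these factors.

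We also do not prove NP-hardness. Our results leave open whether the ratio $O(\log r)$ can be achieved for uniform weights in time $|\cI|^{f(r)}$, that is, in polynomial time for each fixed $r$.

\end{document}
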